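\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Unavoidable Blocking Pairs in Divisible Location-Restricted Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Location-Restricted Stable Matching (LRSM), the students assigned to a project must share a location, and a stable matching need not exist. We ask how many blocking pairs this restriction can force. We study divisible instances, which have $m$ projects of capacity $c\ge2$ and $n=cm$ students in $L$ locations whose populations are multiples of $c$. We prove that every such instance has a feasible matching in which each project blocks with only $O(c\log^3 n)$ students of each location. This matching has $O(nL\log(2m/L)\log^2 n)$ blocking pairs in total, which is near-linear in $n$ for fixed $L$. The proof shows existence and does not give a polynomial-time algorithm. For all $c,L\ge2$ and $m\ge8L$, we construct a divisible instance that forces $\Omega(nL\log(2m/L))$ blocking pairs, so in this range the worst case is determined within a factor of $O(\log^2 n)$. Finally, we show that the upper bound is incompatible with exact stability inside each location: with $c=L=2$, every l-stable matching can have $\Omega(n^2)$ blocking pairs.
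\end{abstract}

\begin{IEEEkeywords}
almost stable matching, location restrictions, extremal bounds, Scarf's lemma, discrepancy
\end{IEEEkeywords}

\section{Introduction}

When students are assigned to projects subject only to capacities, the theorem of Gale and Shapley \cite{gs} provides a matching with no \textit{blocking pair}, that is, no student and project who would both gain by being matched together. Side constraints can destroy this guarantee. A common response is to look for an ``almost stable'' matching, one with as few blocking pairs as possible \cite{abm,him}.

Castro \cite{castro} introduced one such constraint. In \textit{Location-Restricted Stable Matching} (LRSM), every student has a location, and every project must be filled from a single location. Castro singled out the \textit{divisible} instances, in which all projects have the same capacity and this capacity divides each location's population. They always have feasible matchings, but may have no stable one, and \cite{castro} gives an $n^{1-\epsilon}$ inapproximability result for minimizing their blocking pairs.

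This leaves a basic question unasked: how unstable can the best feasible matching be? Consider $n$ students in just two locations, working in teams of two. We know of no earlier result that excludes instances in which a constant fraction of all student-project pairs must block.

We answer the question up to a factor of $O(\log^2 n)$. Among divisible instances with $m$ projects of capacity $c\ge2$ and $L$ locations, where $2\le L\le m/8$, the worst-case optimum lies between
\[
\Omega\big(nL\log(2m/L)\big)\qquad\text{and}\qquad O\big(nL\log(2m/L)\log^2n\big).
\]
For fixed $L$, the optimum is therefore always near-linear in $n$, although it can be superlinear. The upper bound also holds project by project. One feasible matching ensures that no project blocks with more than $O(c\log^3n)$ students of any single location.

\begin{remark}
These are bounds on the value of the optimum. They are not approximation ratios, and our upper bound does not come with an efficient algorithm.
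\end{remark}

The closest existence results relax something that LRSM keeps exact. Nguyen and Vohra \cite{nv}, and later Cs\'aji \cite{csaji}, round a fractional solution given by Scarf's lemma \cite{scarf,af} and obtain stability after changing capacities. Jiang, Munagala, and Wang \cite{jmw} exclude large blocking coalitions in committee selection, where candidates have no preferences and need not be filled to capacity. For the roommates problem, Glitzner and Manlove \cite{gm} use nested groups of odd size to force logarithmically many blocking pairs on one agent. Our lower bound adapts that nesting idea.

Our upper bound follows the plan in \cite{nv} of applying Scarf's lemma and then rounding. Since we may not change any capacity, we apply the lemma to pools of students that are much larger than teams, at every dyadic size at once. This makes the fractional matching so well connected that all rounding errors can be rerouted. The rounding borrows two ideas from spectral sparsification: sampling controlled by effective resistances \cite{ss}, and repeated reweighting by low-discrepancy colorings \cite{rr}.

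We also revisit \textit{l-stability}, the relaxation in \cite{castro} that forbids only the blocking pairs within a location. It can be expensive. We give instances with two locations in which every l-stable matching has quadratically many blocking pairs, although some feasible matching has at most two per project.

\section{Preliminaries}

\subsection{Basic Definitions}

An instance of \textit{Divisible LRSM} has a set $P$ of $m$ projects, each of capacity $c$, and a set $S$ of $n=cm$ students. The students are partitioned into locations $S_1,\dots,S_L$, with $|S_l|=ck_l$ for positive integers $k_l$. Every student strictly ranks all projects, and every project strictly ranks all students. We assume $c\ge2$, since locations restrict nothing when $c=1$. Note that our $n$ counts only the students.

A \textit{feasible matching} assigns each student to one project so that each project receives a \textit{team} of exactly $c$ students from one location. A pair $(s,p)$ \textit{blocks} if $s$ prefers $p$ to her project and $p$ prefers $s$ to some member of its team. A feasible matching is \textit{l-stable} if no student blocks with a project whose team comes from her own location.

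Logarithms are to base 2, and $t_+=\max(t,0)$. For a distribution $\pi$ and a function $\psi$ on the same finite set, $\pi\cdot\psi$ and $\Var_\pi(\psi)$ denote the mean and variance of $\psi$ under $\pi$.

\subsection{Known Tools}

\noindent\textbf{(T1) Scarf's Lemma} (\cite{scarf}; see \cite[Lemma 2.7]{csaji}). Let $K$ be a nonnegative matrix with no zero column, and let $b$ be a positive vector. Suppose each row strictly ranks the columns in which it is positive. Then some extreme point $x$ of $\{x\ge0:Kx\le b\}$ \textit{dominates} every column $o$. This means that some row that is positive in $o$ is tight at $x$ and ranks no column in the support of $x$ below $o$.

\smallskip
\noindent\textbf{(T2) Subgaussian Signs} (\cite{bdgl}, building on \cite{ban}). For vectors $b_1,\dots,b_m$ of Euclidean norm at most 1, there are random signs $\varepsilon_i\in\{-1,1\}$ such that $W=\sum_i\varepsilon_ib_i$ satisfies $\E e^{\langle\theta,W\rangle}\le e^{20\|\theta\|^2}$ for every $\theta$. After multiplying all the signs by one independent uniform sign, we may assume that each $\varepsilon_i$ is uniform.

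\smallskip
\noindent\textbf{(T3) Matrix Chernoff Bound} \cite{tropp}. Let $X_i$ be independent positive semidefinite $r\times r$ matrices with $X_i\preceq\eta I$ and $\sum_i\E X_i\succeq\mu I$. Then $\sum_iX_i\succeq(\mu/2)I$ with probability at least $1-re^{-\mu/(8\eta)}$.

\smallskip
\noindent\textbf{(T4) Bernstein's Inequality.} Let $X$ be a sum of independent mean-zero terms, each at most $b$ in absolute value, with total variance at most $v$. Then $\Pr[|X|>t]\le2\exp(-t^2/(2v+2bt/3))$.

\subsection{A Starting Example}

Figure \ref{fig:example} shows how parity forces blocking pairs. Location 1 forms three teams, so one of the triples $\{p_1,p_2,p_3\}$ and $\{p_4,p_5,p_6\}$ receives at most one of them. Of the three students who rank that triple first, at least one is placed elsewhere. She blocks with at least two of its projects. The next section repeats this obstruction at many scales.

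\begin{figure}[h]
\centering
\begin{tabular}{ccl}
\hline
Students & Location & Preferences\\
\hline
$s_1,s_2,s_3$ & 1 & $p_1\;p_2\;p_3\;p_4\;p_5\;p_6$\\
$s_4,s_5,s_6$ & 1 & $p_4\;p_5\;p_6\;p_1\;p_2\;p_3$\\
$s_7,\dots,s_{12}$ & 2 & arbitrary\\
\hline
\end{tabular}
\caption{An instance with $c=2$. Every project ranks location 1 above location 2.}
\label{fig:example}
\end{figure}

\section{Forcing Blocking Pairs}

\begin{theorem}\label{thm:lower}
For all $c\ge2$, $L\ge2$, and $m\ge8L$, there is an instance of Divisible LRSM in which every feasible matching has $\Omega(nL\log(2m/L))$ blocking pairs. The implied constant is absolute, and all projects in the instance have the same preference list.
\end{theorem}

\textit{Proof} Let $h\ge0$ be the largest integer with $8L3^h\le m$. Take two complete ternary trees of height $h$. Each of their $2\cdot3^h$ leaves \textit{owns} $4L$ distinct projects, and each internal node owns the projects of the leaves below it. Any remaining projects have no owner.

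There are $L-1$ \textit{main} locations. For each of them, we place $\lfloor c/2\rfloor$ and $\lceil c/2\rceil$ students alternately at the leaves, from left to right, for a population of $c3^h$. A student is a \textit{native} of her leaf and of its ancestors. She ranks the projects of her leaf first, then the other projects of its parent, and so on up the tree, followed by all remaining projects. The last location consists of $c(m-(L-1)3^h)$ \textit{fillers} with arbitrary preferences. The projects share a list that puts the fillers last.

Fix a feasible matching and a height $i\in\{0,\dots,h\}$, and consider the $q=2\cdot3^{h-i}$ nodes of that height. Call a main student a \textit{leaver} if her node of height $i$ does not own her project.

For a node $v$ and a main location, compare the location's natives of $v$ with its students assigned to the projects of $v$. Since $v$ has an odd number of consecutive leaves, the first set has size $\lfloor c/2\rfloor$ or $\lceil c/2\rceil$ modulo $c$. The second has size divisible by $c$. Their symmetric difference thus contains at least $\lfloor c/2\rfloor$ students, all of them leavers. A leaver is counted at no more than two nodes, so there are at least $q(L-1)\lfloor c/2\rfloor/2$ leavers.

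Call a node \textit{crowded} if more than half of its projects have main teams. A crowded node hosts more than $2Lc3^i$ main students and has at most $Lc3^i$ natives. If the crowded nodes have $\nu$ natives altogether, they therefore host at least $\nu$ natives of uncrowded nodes, and these students are leavers. Hence at least half of all leavers, and so at least $q(L-1)\lfloor c/2\rfloor/4$ of them, are natives of uncrowded nodes. Each of these blocks with every project of her node that has a filler team. There are at least $2L3^i$ such projects.

A student counted in this way at a nonempty set $I$ of heights is in at least $2L3^{\max I}\ge\frac{4L}{3}\sum_{i\in I}3^i$ blocking pairs. The total is therefore at least
\[
\sum_{i=0}^h\frac{4L}{3}\,3^i\cdot\frac{2\cdot3^{h-i}(L-1)\lfloor c/2\rfloor}{4}\ \ge\ \frac{(h+1)nL}{216},
\]
using $L3^h>m/24$, $L-1\ge L/2$, and $\lfloor c/2\rfloor\ge c/3$. Finally, $2m/L<48\cdot3^h$ gives $h+1>\frac16\log(2m/L)$. \hfill\IEEEQED

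\section{Almost Stable Matchings in Divisible LRSM}

\subsection{Few Blocking Pairs for Every Project and Location}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Every instance of Divisible LRSM has a feasible matching in which, for every project $p$ and location $S_l$, at most
\[
Cc\log(2k_l)\log^2n
\]
students of $S_l$ block with $p$. This matching has at most $CnL\log(2m/L)\log^2n$ blocking pairs in total.
\end{theorem}

\textit{Proof} We first build a fractional assignment of pools to projects. We then choose one pool for each project, and finally form teams inside the chosen pools.

Let $A\ge64$ be a sufficiently large integer constant. Within this proof, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$. Put
\[
J=\lceil\log n\rceil,\qquad D=(AJ)^2,\qquad \eta=\frac{64J}{D},\qquad N_j=cD2^j\quad(1\le j\le J).
\]
We prove the bound $22cD\log(2k_l)$ for each project and location. It is trivial if $n<2cD$, so assume $n\ge2cD$. In particular, $n\ge A^2$.

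An \textit{option} $o$ consists of a project $p(o)$, a \textit{level} $j(o)\in\{1,\dots,J\}$, and a \textit{pool} $E(o)$ of $N_{j(o)}$ students from one location. There are no options of level $J$, because $N_J\ge4n$. Consider nonnegative weights $x$ on the options, subject to
\[
\sum_{o:\,p(o)=p}x_o\le1\quad(p\in P),\qquad
d_{sj}(x):=\sum_{o:\,j(o)=j,\ s\in E(o)}x_o\le D\quad(s\in S,\ 1\le j\le J).
\]
Row $p$ ranks its options by how much $p$ likes the worst student in the pool. Row $(s,j)$ ranks its options by how much $s$ likes the project. Ties are broken arbitrarily.

Let $x^*$ be the extreme point given by (T1), let $\mathcal O$ be its support, and write $d^*_{sj}=d_{sj}(x^*)$. Since $x^*$ is extreme, $|\mathcal O|\le m+nJ$. If row $p$ is not tight, give $p$ an additional \textit{idle option}, with an empty pool and no level, whose weight is the slack in that row. Let $\mathcal O_p$ consist of the options of $p$ in $\mathcal O$ and its idle option, if any. The weights in $\mathcal O_p$ sum to 1.

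\subsubsection{Preparatory Lemmas}

If $p$ has an idle option, let $R_p=S$. Otherwise, let $R_p$ be the set of students whom $p$ prefers to some member of some pool in $\mathcal O_p$. Let $B_{pj}$ consist of the students $s\in R_p$ for whom at least one of the following holds:
\begin{enumerate}
\item $d^*_{sj}<D$;
\item $s$ prefers $p$ to $p(o)$ for some $o\in\mathcal O$ of level $j$ with $s\in E(o)$.
\end{enumerate}
These are the students who might block with $p$ if they are placed through level $j$.

\begin{lemma}\label{lem:scarf}
For all $p$, $j$, and $l$, we have $|B_{pj}\cap S_l|<N_j$.
\end{lemma}

\textit{Proof} Otherwise, $N_j$ of these students form the pool of an option $o$ of $p$. If row $p$ is tight, let $t$ be the student whom $p$ likes least among all pools in $\mathcal O_p$. Every member of $E(o)$ is preferred to $t$, so an option of $\mathcal O_p$ containing $t$ is ranked below $o$. Thus $o$ is not dominated in row $p$. For $s\in E(o)$, either of conditions 1 and 2 prevents domination in row $(s,j)$. This contradicts (T1). \hfill\IEEEQED

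\smallskip
A \textit{state} $(x,f)$ consists of a probability distribution $x$ on each $\mathcal O_p$ and, for each $o\in\mathcal O$, a vector $f_o\in\mathbb R^S$ supported on $E(o)$ whose entries sum to $c$. We set $f_o=0$ for idle options. The \textit{unassigned mass} of student $s$ is
\[
g_s=1-\sum_ox_of_o(s).
\]
The \textit{initial state} has $x=x^*$ and $f_o(s)=1/(D2^{j(o)})$ for $s\in E(o)$. Its unassigned masses are $g_s^*=\sum_{j=1}^Ju_{sj}$, where
\[
u_{sj}=2^{-j}(1-d^*_{sj}/D)\quad(j<J),\qquad u_{sJ}=2^{1-J}.
\]
In particular, $g^*_s>1/n$. A state is \textit{regular} if
\begin{equation}\label{eq:regular}
\tfrac12\le D2^{j(o)}f_o(s)\le2,\qquad \tfrac12\le g_s/g^*_s\le2,\qquad |d_{sj}(x)-d^*_{sj}|\le D/4.
\end{equation}
The first condition is required for all $o\in\mathcal O$ and $s\in E(o)$, and the others for all $s$ and $j$. Note that $f_o(s)\le1/D$ in a regular state.

In a regular state, we divide each student's unit of mass among the levels by setting
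\[
g_{sj}=\frac{g_s}{g^*_s}\,u_{sj},\qquad w_{sj}=g_{sj}+\sum_{o:\,j(o)=j}x_of_o(s).
\]
For $j<J$, the number $w_{sj}$ is within a factor of 2 of $2^{-j}(1+(d_{sj}(x)-d^*_{sj})/D)$. For $j=J$, it is within a factor of 2 of $2^{1-J}$. Hence
\begin{equation}\label{eq:levels}
\sum_jw_{sj}=1,\qquad \tfrac14\,2^{-j}\le w_{sj}\le4\cdot2^{-j}.
\end{equation}

For $\phi\in\mathbb R^S$ and $o\in\mathcal O$, write $\phi(o)=\frac1c\sum_sf_o(s)\phi(s)$. Define the \textit{energy}
\[
\En(\phi)=\sum_{o\in\mathcal O}x_o\sum_sf_o(s)\big(\phi(s)-\phi(o)\big)^2+\sum_sg_s\phi(s)^2.
\]
In a regular state this quadratic form is positive definite, since every $g_s$ is positive. The next lemma is an effective resistance bound, and it is the reason for using pools of all sizes.

\begin{lemma}\label{lem:energy}
In a regular state, $\phi(o)^2\le(\eta/c)\,\En(\phi)$ for every $o\in\mathcal O$ and $\phi\in\mathbb R^S$.
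\end{lemma}

\textit{Proof} Replacing $\phi$ by $-\phi$ if necessary, assume $\phi(o)\ge0$. Let $\mu_j$ be the least nonnegative number such that at most $N_j/4$ students have $\phi(s)>\mu_j$. Then $\mu_1\ge\dots\ge\mu_J=0$. Put $F_j=\sum_s(\phi(s)-\mu_j)_+^2$.

Consider any $a\in\mathcal O$ of level $j$. By (\ref{eq:regular}), the students with $\phi(s)>\mu_j$ carry at most $c/2$ of the mass of $f_a$, so the others carry at least $c/2$. Summing over unordered pairs of students gives
\[
\sum_sf_a(s)\big(\phi(s)-\phi(a)\big)^2=\frac1c\sum_{\{s,t\}}f_a(s)f_a(t)\big(\phi(s)-\phi(t)\big)^2\ge\frac12\sum_sf_a(s)(\phi(s)-\mu_j)_+^2.
\]
Also $g_s\phi(s)^2\ge\sum_jg_{sj}(\phi(s)-\mu_j)_+^2$. With (\ref{eq:levels}), these inequalities yield
\[
\En(\phi)\ge\frac12\sum_{s,j}w_{sj}(\phi(s)-\mu_j)_+^2\ge\frac18\sum_j2^{-j}F_j.
\]

Let $j\ge2$. If $\mu_{j-1}>0$, then more than $N_{j-1}/4=cD2^j/8$ students have $\phi(s)\ge\mu_{j-1}$. Therefore $2^{-j}F_j\ge\frac{cD}{8}(\mu_{j-1}-\mu_j)^2$, which also holds trivially if $\mu_{j-1}=0$. For $j=1$, Jensen's inequality and $f_o(s)\le1/D$ give $F_1\ge cD(\phi(o)-\mu_1)_+^2$. By the Cauchy--Schwarz inequality,
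\[
\En(\phi)\ge\frac{cD}{64}\Big[(\phi(o)-\mu_1)_+^2+\sum_{j=2}^J(\mu_{j-1}-\mu_j)^2\Big]\ge\frac{cD}{64J}\,\phi(o)^2.
\]
This is the stated bound. \hfill\IEEEQED

\subsubsection{Choosing the Pools}

We now move the weights toward 0 and 1, repairing the students' masses after each move.

\begin{lemma}\label{lem:pools}
There is a regular state in which every $x_o$ is 0 or 1.
\end{lemma}

\textit{Proof} Starting from the initial state, we perform $T=100J$ random rounds, stopping early if the state ceases to be regular.

\textit{One round.} For each $p$, partition $[0,1]$ into intervals of lengths $x_o$, for $o\in\mathcal O_p$. Let $2\delta_o$ be the length of the part of $o$'s interval to the left of $1/2$, minus the length of the part to the right. Then $\sum_{o\in\mathcal O_p}\delta_o=0$ and $|\delta_o|\le x_o/2$, with equality for all but at most one option of $p$. Put $v_p=\sum_{o\in\mathcal O_p}\delta_of_o$.

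Let $H$ be the symmetric matrix of the current form $\En$. Explicitly,
\begin{equation}\label{eq:H}
(H\phi)(s)=g_s\phi(s)+\sum_{o\in\mathcal O}x_of_o(s)\big(\phi(s)-\phi(o)\big)=\phi(s)-\sum_{o\in\mathcal O}x_of_o(s)\phi(o).
\end{equation}
Lemma \ref{lem:energy} says that $\|H^{-1/2}f_o\|\le\sqrt{c\eta}$, so $\|H^{-1/2}v_p\|\le\sqrt{c\eta}/2$. Writing $\mathbf 1_p$ for a standard basis vector, we may apply (T2) to
\[
b_p=\big(H^{-1/2}v_p/\sqrt{c\eta},\ \tfrac12\mathbf 1_p\big)\in\mathbb R^S\times\mathbb R^P.
\]
With the resulting signs, put $W=\sum_p\varepsilon_pb_p$, $e=\sum_p\varepsilon_pv_p$, and $\phi=H^{-1}e$. Update the weights of all options, and the vectors of the non-idle options, by
\[
x'_o=x_o+\varepsilon_{p(o)}\delta_o,\qquad f'_o(s)=f_o(s)\Big(1-\frac{x_o}{x'_o}\big(\phi(s)-\phi(o)\big)\Big).
\]
Here $x'_o\ge x_o/2>0$, and the entries of $f'_o$ still sum to $c$, so this is a state. By (\ref{eq:H}), its unassigned masses are $g'_s=g_s(1-\phi(s))$.

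\textit{Regularity.} We monitor the quantities $\phi(o)$, $\phi(s)$, and $\Delta_{sj}=(d_{sj}(x')-d_{sj}(x))/D$. There are at most $4nJ$ of them. Each has the form $\langle\theta,W\rangle$ for a vector $\theta$ determined before the signs are drawn:
\begin{itemize}
\item For $\phi(o)$, take $\theta=(\sqrt{\eta/c}\,H^{-1/2}f_o,\,0)$, which has norm at most $\eta$.
\item Both $\Delta_{sj}$ and $e(s)$ have the form $\sum_p\varepsilon_pa_p$ with $\max_p|a_p|\le1/D$ and $\sum_p|a_p|\le1$. Take $\theta=(0,2a)$, which has norm at most $2/\sqrt D$.
\item By (\ref{eq:H}), $\phi(s)=e(s)+\sum_ox_of_o(s)\phi(o)$. The coefficients in the sum total at most 1, so here $\|\theta\|\le2/\sqrt D+\eta$.
\end{itemize}
Since $A\ge64$, all these norms are at most $3/(AJ)$. By (T2), each monitored quantity $Z$ satisfies
\[
\E\big[\exp(AJ|Z|/18)\ \big|\ \text{earlier rounds}\big]\le2\exp(20/36)<4.
\]
Let $Z_t$ be its value in round $t$, or 0 if that round is not performed. Markov's inequality gives
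\[
\Pr\Big[\sum_{t=1}^T|Z_t|>\tfrac1{10}\Big]\le4^T\exp(-AJ/180).
\]
For large $A$, with probability at least $3/4$, all the monitored sums are at most $1/10$.

On this event, each $f_o(s)$ is multiplied by factors $1+\xi_t$ with $\sum_t|\xi_t|\le0.4$. It therefore stays between $0.6$ and $1.5$ times its initial value. Likewise, $g_s/g_s^*$ stays in $[0.9,1.2]$, and $|d_{sj}(x)-d^*_{sj}|\le D/10$ throughout. So every state is regular, and all $T$ rounds are performed.

\textit{Convergence.} Let $\Psi_p=\sum_{o\in\mathcal O_p}\sqrt{x_o}-1\ge0$ and $\Psi=\sum_p\Psi_p$. If $|\delta_o|=x_o/2$, then
\[
\E\sqrt{x'_o}=\tfrac12\big(\sqrt{3/2}+\sqrt{1/2}\big)\sqrt{x_o}\le0.97\sqrt{x_o}.
\]
The remaining option of $p$, if there is one, has $\E\sqrt{x'_o}\le\sqrt{x_o}\le1$. The square roots of the other weights thus sum to at least $\Psi_p$, and so $\E\Psi'_p\le0.97\Psi_p$.

Initially $\Psi\le|\mathcal O|\le2n^2$. If we count $\Psi$ as 0 after an early stop, its final expectation is at most $2n^2\cdot0.97^{100J}\le2n^{-2}$. Since $n\ge A^2$, its final value is at most $1/(60n)$ with probability at least $3/4$. Fix an outcome in which both this event and the preceding one occur.

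Now give the heaviest option of each project weight 1 and the others weight 0, leaving $f$ unchanged. Every discarded option has $x_o\le1/2$, and hence $x_o\le3(\sqrt{x_o}-x_o)$. As $\Psi=\sum_o(\sqrt{x_o}-x_o)$, the absolute changes in the weights total at most $6\Psi\le1/(10n)$. Each $d_{sj}$ and each $g_s$ changes by at most this amount, which is less than $g_s^*/10$. The state remains regular. \hfill\IEEEQED

\subsubsection{Forming the Teams}

Fix the state from Lemma \ref{lem:pools}. Call a project \textit{active} if its chosen option is not idle, and let $P_1$ be the set of active projects. We identify each active project with its chosen option, writing $f_p$, $E(p)$, $j(p)$, and $\phi(p)$.

Let $\bot$ stand for being unassigned. Each student has a distribution $y_s$ on $P_1\cup\{\bot\}$, given by $y_s(p)=f_p(s)$ and $y_s(\bot)=g_s$. It decomposes as $y_s=\sum_jw_{sj}\pi_{sj}$, where the distribution $\pi_{sj}$ puts mass $f_p(s)/w_{sj}$ on each active project $p$ of level $j$ and mass $g_{sj}/w_{sj}$ on $\bot$.

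Call a distribution \textit{spread} if it puts mass at most $8/D$ on each project. By (\ref{eq:regular}) and (\ref{eq:levels}), every $\pi_{sj}$ is spread, and so is every mixture of them.

Independently for each student, draw two independent levels $\kappa_s$ and $\kappa'_s$. Each equals 1 with probability $(8w_{s1}-1)/7$ and equals $j\ge2$ with probability $8w_{sj}/7$. By (\ref{eq:levels}), these are valid probabilities, and
\begin{equation}\label{eq:kappa}
\Pr[\kappa_s=j]\le5\cdot2^{-j}.
\end{equation}

\begin{lemma}\label{lem:teams}
With probability at least $3/4$, the students can be assigned to $P_1\cup\{\bot\}$ so that every active project receives exactly $c$ students, and every student $s$ is assigned within the support of $\pi_{sj}$ for some $j\in\{1,\kappa_s,\kappa'_s\}$.
\end{lemma}

\textit{Proof} The claim is trivial if $P_1$ is empty. Otherwise, put
\[
Y_s=\tfrac18\pi_{s1}+\tfrac78\pi_{s\kappa_s},\qquad Y'_s=\tfrac18\pi_{s1}+\tfrac78\pi_{s\kappa'_s}.
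\]
Then $\E Y_s=\E Y'_s=y_s$. Each of $Y$ and $Y'$ fills the projects approximately, and we use each one to cancel the errors of the other. Call an event \textit{likely} if it fails with probability at most $2n\exp(-\Omega(A^2J))$. We will need $O(n)$ likely events, so for large $A$ they all hold with probability at least $3/4$.

\textit{The samples remain well connected.} Extend each $\psi\in\mathbb R^{P_1}$ by $\psi(\bot)=0$, and define
\[
Q(\psi)=\sum_s\Var_{y_s}(\psi),\qquad Q_Y(\psi)=\sum_s\Var_{Y_s}(\psi).
\]
Taking $\phi(s)=y_s\cdot\psi$ and expanding around each pool's mean gives
\[
Q(\psi)=\En(\phi)+c\sum_{p\in P_1}\big(\psi(p)-\phi(p)\big)^2.
\]
In particular, $Q$ is positive definite. For any spread distribution $\pi$, Lemma \ref{lem:energy} and $c\ge2$ give
\begin{equation}\label{eq:spread}
\pi\cdot\psi^2\le\frac{16}{D}\sum_{p\in P_1}\big(\psi(p)-\phi(p)\big)^2+2\max_{p\in P_1}\phi(p)^2\le\eta\,Q(\psi).
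\end{equation}
So each summand of $Q_Y$ is at most $\eta Q$.

On the other hand, $\Var_{Y_s}(\psi)=\frac12\sum_{a,b}Y_s(a)Y_s(b)(\psi(a)-\psi(b))^2$, and $Y_s\ge\pi_{s1}/8$. Hence
\[
\E\Var_{Y_s}(\psi)\ge\frac1{16}\sum_{a,b}\pi_{s1}(a)y_s(b)\big(\psi(a)-\psi(b)\big)^2\ge\frac1{16}\Var_{y_s}(\psi).
\]
Apply (T3) in coordinates where $Q$ is the identity. Since $1/\eta=A^2J/64$, it is likely that $Q_Y\succeq Q/32$. The same holds for $Y'$.

\textit{The corrections are small.} Let $e_Y(p)=\sum_sY_s(p)-c=\sum_s(Y_s(p)-y_s(p))$. The terms of the last sum are bounded by $8/D$ and have total variance at most $8c/D$. By (T4), it is likely that $|e_Y(p)|\le c/5$, and similarly for $e_{Y'}(p)$.

Let $H_Y$ be the symmetric matrix of $Q_Y$, so that
\begin{equation}\label{eq:HY}
(H_Y\psi)(p)=\sum_sY_s(p)\big(\psi(p)-Y_s\cdot\psi\big).
\end{equation}
Condition on any $Y$ with $Q_Y\succeq Q/32$, and put $\psi=H_Y^{-1}e_{Y'}$. Fix a student $s$, and let $\chi=H_Y^{-1}Y_s$, with $Y_s$ restricted to $P_1$. By (\ref{eq:spread}),
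\[
Q(\chi)/32\le Q_Y(\chi)=Y_s\cdot\chi\le\sqrt{\eta\,Q(\chi)},
\]
so $Q(\chi)\le1024\eta$. By the symmetry of $H_Y$,
\[
Y_s\cdot\psi=\langle\chi,e_{Y'}\rangle=\sum_{t\in S}(Y'_t\cdot\chi-y_t\cdot\chi).
\]
As $Y'$ is independent of $Y$, these terms are independent and have mean zero. By (\ref{eq:spread}), each is at most $64\eta$ in absolute value. By Jensen's inequality, the term for $t$ has variance at most
\[
\E\big[Y'_t\cdot(\chi-y_t\cdot\chi)^2\big]=\Var_{y_t}(\chi).
\]
The total variance is thus at most $1024\eta$, and (T4) shows that $|Y_s\cdot\psi|\le1/4$ is likely.

When all these events hold, (\ref{eq:HY}) gives
\[
|\psi(p)|=\frac{\big|e_{Y'}(p)+\sum_sY_s(p)(Y_s\cdot\psi)\big|}{\sum_sY_s(p)}\le\frac{c/5}{4c/5}+\frac14=\frac12.
\]
Exchanging the samples gives the corresponding bounds for $\psi'=H_{Y'}^{-1}e_Y$.

\textit{The assignment.} For $a\in P_1\cup\{\bot\}$, define
\[
z_s(a)=\tfrac12Y_s(a)\big(1-\psi(a)+Y_s\cdot\psi\big)+\tfrac12Y'_s(a)\big(1-\psi'(a)+Y'_s\cdot\psi'\big).
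\]
These numbers are nonnegative by the preceding bounds, and $\sum_az_s(a)=1$. For every $p\in P_1$, equation (\ref{eq:HY}) gives
\[
\sum_sz_s(p)=\tfrac12\big(c+e_Y(p)-e_{Y'}(p)\big)+\tfrac12\big(c+e_{Y'}(p)-e_Y(p)\big)=c.
\]
Thus $z$ solves a transportation problem with integer supplies and demands, in which $\bot$ has demand $n-c|P_1|$. Such a problem has an integer solution within the support of $z$, and this is the required assignment. \hfill\IEEEQED

\subsubsection{Counting the Blocking Pairs}

Take an assignment from Lemma \ref{lem:teams}. Each active project receives $c$ students from its pool, and these students share a location. By divisibility, the number of students sent to $\bot$ from each location is a multiple of $c$. Group them arbitrarily into teams within their locations, and give these $m-|P_1|$ teams to the inactive projects. The result is a feasible matching.

Suppose $(s,p)$ blocks this matching. Then $s\in R_p$, because $p$ either has an idle option or took its team from a pool in $\mathcal O_p$. Let $j\in\{1,\kappa_s,\kappa'_s\}$ be a level through which $s$ was assigned. If she was sent to $\bot$, then $u_{sj}>0$, so $d^*_{sj}<D$. Otherwise, she belongs to the pool of a level-$j$ option in $\mathcal O$ whose project she likes less than $p$. In both cases $s\in B_{pj}$.

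By Lemma \ref{lem:scarf}, at most $2cD+X+X'$ students of $S_l$ therefore block with $p$. Here $X$ counts the students $s\in S_l$ with $s\in B_{p\kappa_s}$, and $X'$ is defined in the same way from $\kappa'$. Lemma \ref{lem:scarf} and (\ref{eq:kappa}) give
\[
\E X\le5\sum_{j=1}^J2^{-j}\min(N_j,ck_l)\le5(cD\log k_l+2c)\le5cD\log(2k_l).
\]
As $X$ is a sum of independent indicators, (T4) shows that it exceeds $10cD\log(2k_l)$ with probability at most $2\exp(-D)$. The same holds for $X'$.

There are at most $n^2$ pairs $(p,l)$. For large $A$, some outcome therefore satisfies Lemma \ref{lem:teams} and all these bounds. In that outcome, at most $22cD\log(2k_l)$ students of $S_l$ block with any project.

Since $D\le4A^2\log^2n$, we may take $C=88A^2$. The bound on the total follows by summing over $p$ and $l$, because concavity gives $\sum_l\log(2k_l)\le L\log(2m/L)$. \hfill\IEEEQED

\subsection{The Cost of L-stability}

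Castro \cite{castro} turns any feasible matching into an l-stable one by running the Gale--Shapley algorithm separately in each location. One might hope to do this while keeping the bound of Theorem \ref{thm:upper}. That is impossible in general, however the projects are divided among the locations.

\begin{theorem}\label{thm:lstable}
For every odd $r\ge3$, there is an instance of Divisible LRSM with $c=L=2$ and $n=4r$ in which every l-stable matching has more than $n^2/128$ blocking pairs, while some feasible matching has at most two blocking pairs per project.
\end{theorem}

\textit{Proof} The red location has students $a_i$ and $b_i$, and the projects are $p_i$ and $q_i$, with indices taken modulo $r$. The blue location has $2r$ students with arbitrary preferences.

Student $a_i$ ranks $p_i,p_{i+1},\dots,p_{i+r-1}$ first, followed by the $q$-projects. Project $p_j$ ranks $a_{j+1},a_{j+2},\dots,a_{j+r}$ first, then the $b$-students, and then the blue students. The lists of $b_i$ and $q_j$ are defined symmetrically.

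An l-stable matching has $r$ red teams. By symmetry, assume that at most $(r-1)/2$ of them occupy $p$-projects. Then some $a$-student has no $p$-project, and after rotating the indices we may call her $a_0$. She prefers every $p_j$ to her project. For $0\le j<r$, l-stability thus requires any red team at $p_j$ to come from $a_{j+1},\dots,a_{r-1}$.

It follows that, for $0\le i<r$, student $a_i$ receives none of her first $r-i$ choices $p_i,\dots,p_{r-1}$. She blocks with each of these that has a blue team. The number of blocking pairs is therefore at least
\[
\sum_{i=0}^{(r-1)/2}\Big(r-i-\frac{r-1}{2}\Big)=\frac{(r+1)(r+3)}{8}>\frac{n^2}{128}.
\]

For the second claim, assign $\{a_{2i-1},a_{2i}\}$ to $p_{2i}$ and $\{b_{2i-1},b_{2i}\}$ to $q_{2i}$, for $1\le i\le(r-1)/2$. Assign $\{a_0,b_0\}$ to $p_0$, and match the blue students stably to the remaining $r$ projects. No blue student blocks. Every red student other than $b_0$ has her first or second choice, and the red students' first choices are distinct. Each project can thus block only with $b_0$ and one other student. \hfill\IEEEQED

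\section{Concluding Remarks}

Theorems \ref{thm:lower} and \ref{thm:upper} differ by a factor of $O(\log^2n)$, which comes from the size of $D$ needed for rounding. We leave open whether the lower bound gives the exact order of growth.

Our proof applies Scarf's lemma to a system with exponentially many columns. We do not know whether a matching with the guarantee of Theorem \ref{thm:upper} can be found in polynomial time, even when $c=L=2$.

Castro \cite{castro} also suggests letting a student belong to several locations. The proof of our bound for each project and location uses disjointness and divisibility only to place the students sent to $\bot$. It therefore extends to at most $n$ overlapping locations of arbitrary sizes, provided that students may stay unmatched and projects may stay empty. Every nonempty project then has exactly $c$ students with a common location, and every project blocks with $O(c\log^3n)$ students of each location. Here unmatched students and empty projects are taken to prefer any partner.

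\end{document}
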